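\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{C_{\mathrm{S}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Capacity of SUDOKU Codes on the Erasure Channel with Small Erasure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A SUDOKU code is the set of all $q$-ary words that form a permutation of the alphabet on each member of a given family of $q$-element sets of positions. We ask for the largest rate at which such codes can be decoded reliably on the erasure channel when the length, the alphabet size and the factor graph may all be chosen freely. For every erasure probability $\delta$ below an absolute constant, which we do not compute, the answer is shown to be $\ln(1/\delta)/(1+\ln(1/\delta))$. Regular codes with random interleavers approach this rate under maximum likelihood decoding as the alphabet grows, and a finite-length entropy inequality shows that no other graph does better. For every $0<\delta<1$, explicit bounds show that SUDOKU codes stay away from the Shannon capacity $1-\delta$. The loss is tied to constraints that exhaust the alphabet: if each constraint only requires two variables to differ, every rate below $1-\delta$ can be reached with vanishing symbol error probability.
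\end{abstract}

\section{Introduction}

SUDOKU constraints define codes on factor graphs just as parity checks define low-density parity-check (LDPC) codes, and it is natural to ask whether the resulting codes can be as good. Atkins and Sayir \cite{AS} studied long regular SUDOKU codes with random interleavers, developed density evolution for them on the erasure channel, and compared the thresholds with a conjectured rate. Sayir and Sarwar \cite{SS} corrected the thresholds, withdrew the conjecture and reported Vontobel's Bethe estimate of the rate. A recent contiguity theorem of Frieze and P\'erez-Gim\'enez \cite{FP}, based on an entropy inequality of Bristiel and Caputo \cite{BC}, implies that this estimate is correct when it is positive and the variable degree is at least three.

These results concern one ensemble. For LDPC codes, it is the freedom to choose the graph that closes the gap to capacity, and this raises the following questions:
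\begin{itemize}
\item can irregular degrees, structured interleavers or large alphabets bring SUDOKU codes to the Shannon limit? (no, for every erasure probability $0<\delta<1$)
\item what is the best rate that they can achieve? (determined here for small $\delta$, bounded for all $\delta$)
\item which graphs achieve it? (for small $\delta$, random regular ones under optimal decoding)
\item would constraints on fewer variables than the alphabet size help? (yes, they can reach the Shannon limit).
\end{itemize}

In this paper, a \emph{SUDOKU code} has a set $V$ of $n$ variables, an alphabet $\{1,\ldots,q\}$ with $q\ge2$, and an arbitrary family of $q$-element subsets of $V$, called constraints. The code $\mathcal C$, assumed non-empty, consists of \emph{all} assignments in which every constraint contains every symbol once. There is no outer code and no expurgation. Variable degrees and overlaps between constraints are unrestricted. The rate is $R=\ln|\mathcal C|/(n\ln q)$.

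A uniformly chosen codeword is sent over a channel that erases each symbol independently with probability $\delta$. A rate is \emph{achievable} if it is the limit of the rates of a sequence of SUDOKU codes whose average symbol error probability under optimal decoding tends to zero. The alphabet may vary along the sequence. The \emph{SUDOKU capacity} $\CS(\delta)$ is the supremum of the achievable rates. Put
\[
R_*(\delta)=\frac{\ln(1/\delta)}{1+\ln(1/\delta)} .
\]

\begin{theorem}\label{th:main}
There is an absolute constant $\delta_0>0$ such that
\[
\CS(\delta)=R_*(\delta)\qquad\text{for }0<\delta\le\delta_0 .
\]
For every $0<\delta<1$ we have $R_*(\delta)\le\CS(\delta)<1-\delta$. Both statements also hold if the block error probability is required to vanish.
\end{theorem}

At high rates $R$, the best possible erasure threshold is therefore $e^{-R/(1-R)}$, instead of $1-R$. This differs from Gallager's bound for LDPC codes \cite{Ga}, where the gap disappears as the check degree grows. The closest earlier inequality that we know is that of Kane and Tao \cite{KT} and Ivanisvili \cite{Iv}. It states that a set has at most $|\mathcal F|^{k\rho_k}$ ordered partitions into $k$ members of a family $\mathcal F$, where $\rho_k=\ln k/\ln\bigl(k^k/(k-1)^{k-1}\bigr)$. This can be read as a rate bound for correcting a single erasure among $k$ symbols. The closeness of $\rho_k$ to $R_*(1/k)$ suggested our converse, although the proof does not use their inequality.

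Section~\ref{sec:dec} describes the optimal decoder and states the converse at finite length. Section~\ref{sec:cap} proves it, analyses random interleavers, and gives explicit bounds. Open problems are collected in the last section.

\section{Decoder}\label{sec:dec}

A \emph{slot} is a pair consisting of a constraint and a symbol. A variable with value $s$ \emph{claims} the slot of $s$ in each of its constraints. An assignment to a set of variables \emph{fills} a set $U$ of slots if it claims each slot of $U$ exactly once and claims no other slot. The codewords are the assignments to $V$ that fill the set of all slots.

Let $X$ be uniform on $\mathcal C$. If the set $T$ is erased, the decoder sees which slots remain unclaimed, and the a-posteriori distribution of $X_T$ is uniform on the assignments that fill them. With entropies in nats, define
\[
K(T)=H(X_T\mid X_{V\setminus T}),\qquad
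\tau(T)=\sum_{v\in T}H(X_v\mid X_{V\setminus T})-K(T)\ \ge 0 .
\]
Thus $\tau(T)$ is the total correlation of the erased variables given the received ones. For $p\in[0,1]$, write $K(p)$ and $\tau(p)$ for the averages when $T$ contains each variable independently with probability $p$. Both are polynomials in $p$, and
\begin{equation}\label{eq:ends}
K(1)=Rn\ln q,\qquad \tau(1)\le(1-R)\,n\ln q .
\end{equation}

Adding a variable $v\notin T$ to $T$ increases $K(T)$ by $H(X_v\mid X_{V\setminus(T\cup\{v\})})$. As in the area theorem \cite{AKB}, it follows that
\begin{equation}\label{eq:area}
K'(p)=\sum_{v\in V}\E\,H(X_v\mid X_{V\setminus(T\cup\{v\})})
=\frac1p\,\E\sum_{v\in T}H(X_v\mid X_{V\setminus T}).
\end{equation}
In particular $K'$ is non-decreasing and $\tau(p)=pK'(p)-K(p)$. Hence
\begin{equation}\label{eq:S}
S(p):=K(1)-\frac{K(p)}{p}=\int_p^1\frac{\tau(x)}{x^2}\,dx .
\end{equation}

\begin{theorem}\label{th:conv}
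There is an absolute constant $\delta_0>0$ such that every SUDOKU code satisfies $S(\delta)\le\tau(1)\ln(1/\delta)$ for $0<\delta\le\delta_0$. Consequently, for these $\delta$, its equivocation satisfies
\[
\frac{K(\delta)}{n\ln q}\ \ge\ \delta\Bigl(R-(1-R)\ln\frac1\delta\Bigr).
\]
\end{theorem}

Fano's inequality gives $K(\delta)\le n\,(h(P_s)+P_s\ln q)$, where $P_s$ is the symbol error probability and $h$ is the binary entropy. So $P_s\to0$ forces $S(\delta)=(R-o(1))\,n\ln q$. By (\ref{eq:ends}), an inequality $S(\delta)\le\lambda\tau(1)$ valid for all SUDOKU codes therefore implies
\begin{equation}\label{eq:fano}
\CS(\delta)\le\frac{\lambda}{1+\lambda}.
\end{equation}
In this way Theorem~\ref{th:conv} gives $\CS(\delta)\le R_*(\delta)$ for $\delta\le\delta_0$.

\section{Capacity of SUDOKU Codes}\label{sec:cap}

If $\tau$ were linear, (\ref{eq:S}) would give $S(\delta)=\tau(1)\ln(1/\delta)$. We first prove that $\tau$ is superadditive, which is enough to obtain this bound up to a small error. To remove the error, we show that any excess in the integral (\ref{eq:S}) at large $x$ forces a proportional slack in superadditivity. That slack is then lost again on every smaller scale of $x$, and for small $\delta$ the losses outweigh the excess.

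\subsection{Constraint Node Inequalities}

Number the slots $i=1,2,\ldots$, and let $Z_i$ be the variable that claims slot $i$ in $X$. Note that the event $Z_i=v$ is determined by $X_v$. Fix a labelling $\pi:V\to\{1,\ldots,r\}$, which divides the variables into groups $T_a=\pi^{-1}(a)$, and put
\[
Y_i=\pi(Z_i),\qquad Y=(Y_1,Y_2,\ldots).
\]
For example, suppose that $q=4$ and that the variables of a constraint have labels $1,1,2,3$ and values $3,1,4,2$. On the four slots of this constraint, $Y$ reads $(1,3,1,2)$. It tells us that the three groups use the subsets $\{1,3\}$, $\{4\}$ and $\{2\}$, but not how the first group arranges its two symbols.

Let $u_i$ be the conditional distribution of $Y_i$ given $Y_{<i}$, and let $w_{i,v}$ be its conditional distribution given $Y_{<i}$ and $X_v$. With $D$ denoting relative entropy, define
\[
\Gamma(\pi)=\tau(V)-\sum_{a=1}^r\tau(T_a),\qquad
\gamma_i=\sum_{v\in V}\E\bigl[\mathbf 1\{v\ne Z_i\}\,D(w_{i,v}\|u_i)\bigr].
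\]

\begin{lemma}\label{le:slack}
For every labelling, $H(Y)=K(V)-\sum_aK(T_a)$, and $H(X_v\mid Y)=H(X_v\mid X_{V\setminus T_a})$ for $v\in T_a$. Moreover,
\begin{equation}\label{eq:slack}
\Gamma(\pi)=\sum_{v\in V}I(X_v;Y)-H(Y)=\sum_i\gamma_i\ \ge0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The codewords with a given value of $Y$ are obtained by choosing, independently for each $a$, an assignment to $T_a$ that fills $U_a=\{i:Y_i=a\}$. Given $Y$, the vectors $X_{T_a}$ are therefore independent, and $X_{T_a}$ is uniform on the assignments that fill $U_a$. This is also its distribution given $X_{V\setminus T_a}$. Since $H(Y)=H(X)-H(X\mid Y)$, the first two claims follow, and so does the first equality in (\ref{eq:slack}).

By the chain rule, $I(X_v;Y)=\sum_i\E D(w_{i,v}\|u_i)$. For each $i$, exactly one variable satisfies $v=Z_i$. For that variable, $w_{i,v}$ is the point mass at $Y_i$, and the divergence is $-\ln u_i(Y_i)$. These terms have total expectation $H(Y)$, and the other terms make up $\sum_i\gamma_i$.
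\end{IEEEproof}

The proof used only that $X$ is uniform on the assignments that fill a given set of slots. For disjoint sets $T_1$ and $T_2$, this remains true of $X_{T_1\cup T_2}$ when all other variables are fixed. Applying (\ref{eq:slack}) and averaging over the fixed values gives $\tau(T_1)+\tau(T_2)\le\tau(T_1\cup T_2)$. Thus merging groups cannot increase $\Gamma$. Averaging over random disjoint sets, we obtain
\begin{equation}\label{eq:super}
\tau(p)+\tau(p')\le\tau(p+p')\qquad(p,p'\ge0,\ p+p'\le1).
\end{equation}

The next lemma says that, when $\Gamma$ is small, a group can predict its own slots almost equally well without looking at the other groups. For $T\subseteq V$, put
\[
\xi_i^T=\mathbf 1\{Z_i\in T\},\qquad \bar u_i^T=\Pr(Z_i\in T\mid\xi^T_{<i}).
\]
We write $\eta(x)=-x\ln x$, and $\|g\|^2=\sum_i\E g_i^2$ for a sequence of random variables indexed by the slots.

\begin{lemma}\label{le:own}
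For every set $T$ and every labelling $\pi$,
\begin{gather}
\sum_{v\in T}\bigl(H(X_v)-H(X_v\mid X_{V\setminus T})\bigr)\ \ge\ \sum_i\E\,\eta(\bar u_i^T),\label{eq:own1}\\
\sum_{a=1}^r\|u(a)-\bar u^{T_a}\|^2\ \le\ 2\Gamma(\pi).\label{eq:own2}
\end{gather}
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{le:slack} for the groups $T$ and $V\setminus T$, the left side of (\ref{eq:own1}) is $\sum_{v\in T}I(X_v;\xi^T)$. Expand it by the chain rule as above and keep only the terms with $v=Z_i$. This leaves $\sum_i\E[-\xi_i^T\ln\bar u_i^T]$, which is the right side.

Now sum (\ref{eq:own1}) over $T=T_1,\ldots,T_r$ and subtract $H(Y)=\sum_{i,a}\E\eta(u_i(a))$. By Lemma~\ref{le:slack},
\[
\Gamma(\pi)\ge\sum_{i,a}\E\bigl[\eta(\bar u_i^{T_a})-\eta(u_i(a))\bigr].
\]
Here $\bar u_i^{T_a}$ is a conditional expectation of $u_i(a)$, and $\eta''\le-1$ on $(0,1]$. Each term is therefore at least $\frac12\E(u_i(a)-\bar u_i^{T_a})^2$.
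\end{IEEEproof}

\subsection{Variable Node Inequalities}

From now on the labels $\pi(v)$ are independent, uniform on $\{1,\ldots,r\}$, and independent of $X$. Conditional distributions are computed for the realised labelling, and $\E$ and $\|\cdot\|$ include the average over it. By Lemma~\ref{le:slack},
\begin{equation}\label{eq:avg}
\sum_i\E H(u_i)=S(1/r),\qquad
\sum_i\E\gamma_i=\Gamma_r:=\tau(1)-r\tau(1/r).
\end{equation}
By changing the label of one variable at a time, we show that small slack forces the predictions $u_i$ to be close to either uniform or deterministic. For a probability vector $u$ on $r\ge3$ labels, define
\[
\phi(u)=\sum_{a,b,c\ \mathrm{distinct}}u(a)\bigl(1-\ln u(a)\bigr)\Bigl(\sqrt{u(b)}-\sqrt{u(c)}\Bigr)^2,\qquad
\chi(u)=\frac{r}{r-1}\sum_{a\ne b}u(a)u(b),
\]
where the sums are over ordered tuples and $0\ln0=0$.

\begin{lemma}\label{le:ES}
For $r\ge3$ and every slot $i$, we have $\E\phi(u_i)\le6r^3\,\E\gamma_i$.
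\end{lemma}

\begin{IEEEproof}
Fix distinct labels $a,b,c$. For $u(a)>0$, let
\[
s(u)=\sqrt{u(b)}-\sqrt{u(c)},\qquad f(u)=s(u)\sqrt{1-\ln u(a)} .
\]
Condition on $X$ and on $\pi(Z_i)=a$. Then $u_i(a)$ and all $w_{i,v}(a)$ are positive, and $f(u_i)$ is a function of the independent labels $\pi(v)$, $v\ne Z_i$. Exchanging the labels $b$ and $c$ everywhere changes its sign, so its mean is zero.

For $v\ne Z_i$, the vector $w_{i,v}$ does not depend on $\pi(v)$. Indeed, all codewords with the given value of $X_v$ assign the same slots to $v$, and $i$ is not among them. On those slots the observation $Y$ adds nothing to $X_v$, and on the other slots it does not involve $\pi(v)$.

The Efron--Stein inequality \cite[Thm.~3.1]{BLM} states that a function $F$ of independent variables satisfies $\operatorname{Var}F\le\sum_v\E(F-F_v)^2$ whenever $F_v$ does not depend on the $v$-th variable. Apply it with $F=f(u_i)$ and $F_v=f(w_{i,v})$, and remove the conditioning:
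\[
\E\bigl[\mathbf 1\{Y_i=a\}f(u_i)^2\bigr]\le
\sum_v\E\bigl[\mathbf 1\{Y_i=a,\,v\ne Z_i\}\,(f(u_i)-f(w_{i,v}))^2\bigr].
\]
On the left we may replace $\mathbf 1\{Y_i=a\}$ by $u_i(a)$. On the right, conditioning on $\pi$, $Y_{<i}$ and $X_v$ replaces it by $w_{i,v}(a)$. As there are fewer than $r^3$ triples, it remains to prove
\begin{equation}\label{eq:point}
w(a)\,(f(u)-f(w))^2\le6D(w\|u)\qquad\text{when }u(a),w(a)>0 .
\end{equation}

Let $\ell=1-\ln u(a)$, $\ell'=1-\ln w(a)$ and $t=\ell'-\ell$. Then
\[
f(u)-f(w)=\bigl(\sqrt\ell-\sqrt{\ell'}\bigr)s(u)+\sqrt{\ell'}\,\bigl(s(u)-s(w)\bigr).
\]
Since $\ell,\ell'\ge1$,
\[
\bigl(\sqrt\ell-\sqrt{\ell'}\bigr)^2\le\frac{t^2}{2+|t|}\le e^t-1-t .
\]
The last step is clear for $t\ge0$, and for $t=-y<0$ it is the elementary bound $e^{-y}\ge(2-y)/(2+y)$. Next,
\[
w(a)(e^t-1-t)=w(a)\ln\frac{w(a)}{u(a)}-w(a)+u(a)\le D(w\|u),
\]
because these expressions are non-negative and sum over the labels to $D(w\|u)$. Finally, $|s(u)|\le1$, $w(a)\ell'\le1$, and
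\[
(s(u)-s(w))^2\le2\sum_{a'}\Bigl(\sqrt{u(a')}-\sqrt{w(a')}\Bigr)^2\le2D(w\|u).
\]
With $(x+y)^2\le2x^2+2y^2$, these bounds give (\ref{eq:point}).
\end{IEEEproof}

\begin{lemma}\label{le:simplex}
For each $r\ge3$ there is a constant $A(r)$ such that $|H(u)/\ln r-\chi(u)|\le A(r)\phi(u)$ for all probability vectors $u$.
\end{lemma}

\begin{IEEEproof}
If $\phi(u)=0$ and $u(a)>0$, all coordinates other than $a$ are equal. As $r\ge3$, the zeros of $\phi$ are therefore the uniform vector and the point masses. By continuity and compactness, it suffices to prove the bound near these points.

Near the uniform vector, $\phi$ is at least a constant times the squared distance to that vector. Both $H/\ln r$ and $\chi$ are smooth there and attain their maximum $1$, so their difference is at most a constant times the same squared distance.

Near the point mass at $b$, we have $(\sqrt{u(b)}-\sqrt{u(c)})^2\ge\frac12$ for all $c\ne b$, so
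\[
2\phi(u)\ge\sum_{a\ne b}u(a)\bigl(1-\ln u(a)\bigr).
\]
The right side is at least $H(u)$, because $\eta(u(b))\le1-u(b)$. It is also at least $1-u(b)\ge\chi(u)/3$.
\end{IEEEproof}

The quantity $m_r=\sum_i\E\chi(u_i)$ can be thought of as the number of slots whose label cannot be predicted. The two lemmas and (\ref{eq:avg}) give
\begin{equation}\label{eq:mr}
\Bigl|\frac{S(1/r)}{\ln r}-m_r\Bigr|\le6r^3A(r)\,\Gamma_r .
\end{equation}
We now show that refining the groups cannot lower this number without creating slack. Below, $A_1,A_2,A_3$ denote positive absolute constants.

\begin{proposition}\label{pr:stab}
Every SUDOKU code satisfies
\[
\frac{S(1/3)}{\ln3}\le\frac{S(1/6)}{\ln6}+A_1\Gamma_6 .
\]
\end{proposition}

\begin{IEEEproof}
By (\ref{eq:super}), $\Gamma_3\le\Gamma_6$. In view of (\ref{eq:mr}), it suffices to show that $m_3\le m_6+45\,\Gamma_6$.

Take $r=6$, and put $T=T_1\cup T_2$ and $g_i=u_i(1)+u_i(2)$. Consider also the labelling with the five groups $T,T_3,\ldots,T_6$, and let $g_i',u_i'(3),\ldots,u_i'(6)$ be its conditional probabilities. For $a\ge3$, the variable $u_i'(a)$ is the conditional expectation of $u_i(a)$ given the five-group past, and $\bar u_i^{T_a}$ is a function of that past. Hence
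\[
\|u(a)-u'(a)\|\le\|u(a)-\bar u^{T_a}\| .
\]
Since $g-g'=-\sum_{a=3}^6(u(a)-u'(a))$, inequality (\ref{eq:own2}) gives $\|g-g'\|^2\le8\Gamma_6$. Applied to the five groups, it gives $\|g'-\bar u^T\|^2\le2\Gamma_6$, because merging does not increase $\Gamma$. The three predictors are nested conditional expectations of $\xi^T$, so
\[
\|\xi^T-\bar u^T\|^2=\|\xi^T-g\|^2+\|g-g'\|^2+\|g'-\bar u^T\|^2\le\|\xi^T-g\|^2+10\,\Gamma_6 .
\]

For any $r$, symmetry between the labels gives $\E[u_i(a)u_i(b)]=\E\chi(u_i)/r^2$ when $a\ne b$. The total mean square error in predicting membership of a union of $j$ groups is therefore $j(r-j)m_r/r^2$. In particular, $\|\xi^T-g\|^2=\frac29m_6$. Merging the six groups in pairs produces a uniform labelling with three groups, one of which is $T$. Its prediction error for $\xi^T$ is $\frac29m_3$. This is at most $\|\xi^T-\bar u^T\|^2$, since the three-group past determines $\xi^T_{<i}$. Thus $\frac29m_3\le\frac29m_6+10\,\Gamma_6$.
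\end{IEEEproof}

\subsection{Proof of the Converse}

Define
\[
\Delta(p)=\tau(p)-p\,\tau(1),\qquad M=\max_{1/6\le B\le2/3}\frac{-\Delta(B)}{B}.
\]
The function $\Delta$ is superadditive, $\Delta(1)=0$, and taking $B=1/6$ shows that $M\ge\Gamma_6\ge0$.

\begin{lemma}\label{le:pack}
We have $\Delta(p)\le2Mp$ for $0<p\le1/3$, and
\[
\int_\delta^{1/3}\frac{\Delta(p)}{p^2}\,dp\le M\Bigl(A_2-\ln\frac1{3\delta}\Bigr)\qquad\text{for }0<\delta\le1/18 .
\]
\end{lemma}

\begin{IEEEproof}
Given $p\le1/3$, choose an integer $j$ such that $B'=1-jp$ lies in $[1/3,2/3]$. Superadditivity gives $j\Delta(p)\le-\Delta(B')\le MB'\le2Mjp$, which is the first claim.

Let $B$ attain the maximum in the definition of $M$, and put $F(p)=\Delta(p)+Mp$. Then $F$ is superadditive, $F(B)=0$, and $F(p)\le3Mp$ for $p\le1/3$. We must show that $\int_\delta^{1/3}F(p)p^{-2}dp\le A_2M$. For $j\ge2$, let
\[
J_j=\Bigl[\frac B{2j+1},\frac B{2j-1}\Bigr],
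\]
and let $I_j\subset J_j$ be the interval with the same left endpoint and with centre $B/(2j)$. For $p\in I_j$,
\[
F(p)+F(B/j-p)\le F(B/j)\le F(B)/j=0,
\]
so $\int_{I_j}F\le0$. The constant $\kappa_j=(2j-1)^2/B^2$ is at most $p^{-2}$ on $J_j$. Therefore
\begin{align*}
\int_{J_j}\frac{F(p)}{p^2}\,dp
&\le\int_{J_j}F(p)\bigl(p^{-2}-\kappa_j\mathbf 1_{I_j}(p)\bigr)\,dp
\le3M\int_{J_j}p\,\bigl(p^{-2}-\kappa_j\mathbf 1_{I_j}(p)\bigr)\,dp\\
&=3M\Bigl[\ln\frac{2j+1}{2j-1}-\frac{(2j-1)^2}{2j^2(2j+1)}\Bigr].
\end{align*}
The bracket is non-negative, and both of its terms are $1/j+O(j^{-2})$, so its sum over $j$ is a finite absolute constant. The interval $[\delta,1/3]$ consists of some whole intervals $J_j$, part of one more, and $[B/3,1/3]$. The last two pieces contribute at most $3M(\ln\frac53+\ln6)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Let
\[
\beta(p)=S(p)-\tau(1)\ln\frac1p=\int_p^1\frac{\Delta(x)}{x^2}\,dx .
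\]
Proposition~\ref{pr:stab} and the first part of Lemma~\ref{le:pack} give
\[
\frac{\beta(1/3)}{\ln3}\le\frac{\beta(1/6)}{\ln6}+A_1M\le\frac{\beta(1/3)+2M\ln2}{\ln6}+A_1M .
\]
Since $\ln3<\ln6$, it follows that $\beta(1/3)\le A_3M$. The second part of Lemma~\ref{le:pack} now gives, for $\delta\le1/18$,
\[
\beta(\delta)\le M\Bigl(A_2+A_3-\ln\frac1{3\delta}\Bigr).
\]
This is at most zero for $\delta\le\delta_0:=\min\{1/18,\,e^{-A_2-A_3}/3\}$. The bound on $K(\delta)$ follows from (\ref{eq:ends}) and (\ref{eq:S}).
\end{IEEEproof}

\subsection{Random Interleavers}

The lower bound is attained in the ensemble of \cite{AS}, with a variable degree that is logarithmic in the alphabet size.

\begin{proposition}\label{pr:ach}
Let $0<\delta<1$ and $1-R_*(\delta)<\rho<1$. Fix a sufficiently large $q$ and put $d=\lceil\rho\ln q\rceil$. As $n\to\infty$ through multiples of $q$, there are SUDOKU codes with all variable degrees equal to $d$, rate at least $1-d/\ln q$, and block error probability tending to zero under maximum likelihood decoding.
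\end{proposition}

\begin{IEEEproof}
Write $n=qN$, so that there are $m=dN$ constraints. An interleaver is a bijection between the $dn$ variable sockets and the $qm$ constraint sockets. In every codeword, each symbol is carried by a \emph{class} of exactly $N$ variables. We use the planting method \cite{AC}, and choose uniformly among all pairs consisting of an interleaver and one of its codewords. Given the interleaver, the codeword is uniform. Given the codeword, the $m$ sockets of each class are sent to the $m$ constraints by a uniform bijection, independently for different classes.

The average number of codewords over all interleavers is
\[
\bar Z=\frac{n!}{(N!)^q}\cdot\frac{(q!)^m(m!)^q}{(qm)!}
=\exp\Bigl(n\ln q+\frac{nd}{q}\ln\frac{q!}{q^q}+o(n)\Bigr).
\]
Planting weights each interleaver by $|\mathcal C|/\bar Z$, so $|\mathcal C|\ge\bar Z/n$ with probability at least $1-1/n$. Since $q!>(q/e)^q$, the rate then exceeds $1-d/\ln q$ for large $n$.

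Choose $\delta'\in(\delta,1)$ and $\epsilon\in(0,1)$, independently of $q$, with
\begin{equation}\label{eq:choice}
\rho\,\bigl(1-\epsilon+\ln(1/\delta')\bigr)>1 .
\end{equation}
With probability tending to one, each class suffers at most $\delta'N$ erasures. Suppose that a second codeword then agrees with the channel output. In some class it replaces a set $W$ of $k$ variables by a set $W'$ of $k$ variables from other classes, where $1\le k\le\delta'N$. The sockets of $W'$ must be sent bijectively to the $dk$ constraints adjacent to $W$. If $W'$ has $k_t$ variables in class $t$, this has probability
\[
\frac{(dk)!}{\prod_t(m)_{dk_t}}\le\frac{(dk)!}{m^{dk}}\exp\Bigl(\frac dN\sum_tk_t^2\Bigr).
\]
Here $(m)_j=m(m-1)\cdots(m-j+1)\ge m^je^{-j^2/m}$, which follows from $\int_0^y\ln(1-x)\,dx\ge-y^2$.

The sum of the exponential over all $W'$ is at most $n^k/k!$ times its expectation when the $k$ variables are drawn independently and uniformly from $V$. At most $1/\epsilon$ classes have $k_t>\epsilon N$, and $\sum_tk_t^2/N$ is at most $\epsilon k$ plus the number of draws in those classes. Summing over the possible sets of such classes bounds the expectation by
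\[
(q+1)^{1/\epsilon}e^{\epsilon dk}\Bigl(1+\frac{e^d}{\epsilon q}\Bigr)^k\le(q+1)^{1/\epsilon}\bigl(2e^{\epsilon d}\bigr)^k
\]
for large $q$, because $\rho<1$.

There are $q\binom Nk$ choices of $W$. Using $\binom Nk\le(eN/k)^k$, $k!\ge(k/e)^k$ and $(dk)!\le e\sqrt{dk}\,(dk/e)^{dk}$, we bound the probability that any such pair $W,W'$ exists by
\[
eq\sqrt d\,(q+1)^{1/\epsilon}\sum_{1\le k\le\delta'N}\sqrt k\,
\Bigl[2e^2q\,e^{-(1-\epsilon)d}\Bigl(\frac kN\Bigr)^{d-2}\Bigr]^k .
\]
For large $q$ we have $d\ge3$, and (\ref{eq:choice}) makes the bracket at most $1/2$ throughout the sum. For fixed $k$ the bracket tends to zero as $N\to\infty$, so the sum tends to zero. By Markov's inequality, the planted interleaver has vanishing block error probability, as well as the stated rate, with probability tending to one.
\end{IEEEproof}

Letting $\rho$ decrease to $1-R_*(\delta)$ and $q$ grow gives $\CS(\delta)\ge R_*(\delta)$ for every $0<\delta<1$.

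Planting is needed only for the proof. View constraints as vertices and variables as edges. The planted graph is then a union of $q$ independent uniform perfect matchings. By \cite[Thm.~1]{FP}, this model has the same events of vanishing probability as the uniform simple $q$-regular $d$-uniform hypergraph, provided that $d\ge3$ and $\ln q!>q(1-1/d)\ln q$. The second condition holds for $d\le\ln q$. Thus almost all simple regular graphs with these degrees satisfy Proposition~\ref{pr:ach}.

\subsection{Results and Discussion}

We have not computed $\delta_0$, and the value that our proof would give is very small. The next bounds are explicit and hold for all erasure probabilities.

\begin{proposition}\label{pr:expl}
For every $0<\delta<1$ and every integer $r\ge1/\delta$,
\begin{align}
\CS(\delta)&\le\frac{\Lambda}{1+\Lambda},&
\Lambda&=\frac{1-2\delta}{(1-\delta)^2}\ln\frac1\delta+\frac{\delta}{1-\delta},\label{eq:b1}\\
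\CS(\delta)&\le\frac{1-\delta}{1+\theta_r},&
\theta_r&=\frac1{\ln r}\int_\delta^1\ln\frac{r}{\lceil rp\rceil}\,dp.\label{eq:b2}
\end{align}
\end{proposition}

\begin{IEEEproof}
The first bound adapts the fact that superadditive functions are star-shaped on average \cite{BO}. For $0<p<1$, cut $[0,1]$ with a uniformly shifted grid of spacing $p$. On average there are $1/p-1$ full pieces, and each of the two end pieces has length uniform on $[0,p]$. By (\ref{eq:super}),
\[
(1-p)\tau(p)+2\int_0^p\tau(x)\,dx\le p\,\tau(1).
\]
As $\tau\ge0$, the function $\Theta(p)=\int_\delta^p\tau$ satisfies $(1-p)\Theta'+2\Theta\le p\,\tau(1)$ for $p\ge\delta$. Dividing by $(1-p)^3$ and integrating gives
\[
\Theta(p)\le\frac{\tau(1)}2\Bigl(p^2-\frac{\delta^2(1-p)^2}{(1-\delta)^2}\Bigr).
\]
Hence $S(\delta)=\Theta(1)+2\int_\delta^1\Theta(p)p^{-3}dp\le\Lambda\tau(1)$, and (\ref{eq:fano}) gives (\ref{eq:b1}).

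For the second bound we use \cite[Thm.~1.1]{BC} with blocks of size $j$ and $f=ru$. It states that, for a probability vector $u$ on $r$ labels and a uniformly chosen $j$-element set $\mathcal B$ of labels,
\[
\E\,\eta(u(\mathcal B))\ge\eta(j/r)\,\frac{H(u)}{\ln r}.
\]
For $j=1$ this is an identity. Apply (\ref{eq:own1}) to the union $T$ of the groups with labels in $\mathcal B$, and put $p=j/r$. By (\ref{eq:area}), the left side has average at most $p\,(n\ln q-K'(p))$. By Jensen's inequality, the right side has average at least $\sum_i\E\eta(u_i(\mathcal B))$, which is at least $\eta(p)S(1/r)/\ln r$ by (\ref{eq:avg}). Since $S(1/r)\ge S(\delta)$,
\[
K'(j/r)\le n\ln q-S(\delta)\frac{\ln(r/j)}{\ln r}.
\]
As $K'$ is non-decreasing, integration gives $K(1)-K(\delta)\le(1-\delta)\,n\ln q-\theta_rS(\delta)$. Along a sequence of codes with vanishing symbol error probability, this becomes $R\le1-\delta-\theta_rR$ in the limit.
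\end{IEEEproof}

Since $\theta_r>0$ for $r>1/(1-\delta)$, we have $\CS(\delta)<1-\delta$. The upper bounds assume only a vanishing symbol error probability, while Proposition~\ref{pr:ach} delivers a vanishing block error probability. This completes the proof of Theorem~\ref{th:main}.

Table~\ref{tb} shows the bounds, rounded outwards. The last row uses (\ref{eq:b2}) with $r=6$, and the others use (\ref{eq:b1}). The bounds are already close at moderate erasure probabilities. At rate $0.9$, they place the best possible threshold between $1.23\cdot10^{-4}$ and $1.24\cdot10^{-4}$, whereas the Shannon limit is $0.1$.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c||c|}
\hline
$\delta$ & lower bound $R_*(\delta)$ & upper bound & Shannon capacity\\ \hline\hline
0.001 & 0.8735 & 0.8736 & 0.999\\ \hline
0.01 & 0.8215 & 0.8219 & 0.99\\ \hline
0.05 & 0.7497 & 0.7525 & 0.95\\ \hline
0.1 & 0.6972 & 0.7047 & 0.9\\ \hline
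0.2 & 0.6167 & 0.6376 & 0.8\\ \hline
0.5 & 0.4093 & 0.4741 & 0.5\\ \hline
\end{tabular}
\caption{Bounds on the SUDOKU capacity, over all alphabets and factor graphs}
\label{tb}
\end{table}

Atkins and Sayir also allow constraints of degree $d_c<q$, which only require their variables to be distinct. A slot may then remain unclaimed, and Lemma~\ref{le:slack} no longer applies. The converse itself fails in this setting.

\begin{proposition}\label{pr:pair}
If constraints of degree two are used in place of constraints of degree $q$, the supremum of the rates achievable with vanishing symbol error probability, over all alphabets and graphs, is $1-\delta$ for every $0<\delta<1$.
\end{proposition}

\begin{IEEEproof}
The upper bound is Shannon's. For fixed $1\le r<k$ and $Q\to\infty$, Gowers and Janzer \cite[Thm.~1.2]{GJ} construct a graph on $Q$ vertices with $L=Q^{r-o(1)}$ cliques of size $k$, in which every $r$-clique lies in at most one $k$-clique. Such a graph has no $(k+1)$-clique, and each vertex lies in at most $Q^{r-1}$ of the $k$-cliques.

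Put $q=\lfloor L/(2kQ^{r-1})\rfloor=Q^{1-o(1)}$. Choosing greedily, we find at least $(L/2)^q$ sequences of $q$ disjoint $k$-cliques. Their unions take at most $\binom Q{kq}=Q^{o(q)}$ values. Let the most frequent union be the set of variables, and require non-adjacent variables to take different values in $\{1,\ldots,q\}$. Each sequence with this union gives a different codeword, so the rate is at least $r/k-o(1)$.

In any codeword, each symbol class is a clique. As there are $kq$ variables, each class has exactly $k$ members, and any $r$ of them determine it. The symbol error probability is therefore at most the probability that fewer than $r$ out of $k$ symbols are received. This tends to zero if $k\to\infty$ and $r/k$ tends to a limit below $1-\delta$.
\end{IEEEproof}

\section{Conclusion}

For small erasure probabilities, the capacity of SUDOKU codes with constraints of full degree $q$ is $\ln(1/\delta)/(1+\ln(1/\delta))$, and random regular interleavers attain it in the limit of large alphabets. For every $0<\delta<1$, a gap to the Shannon capacity remains whatever graph and alphabet are chosen.

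The exact value of $\CS(\delta)$ for $\delta>\delta_0$ remains open, and we do not claim that the formula holds for all $\delta$. Our codes are decoded by maximum likelihood. We also leave open whether the rate $R_*(\delta)$ can be approached with vanishing block error probability by efficient encoders and decoders.

\end{document}
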